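# Complete Synthesis from Nested Satisficing and Temporal Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Specifications in planning often pair a constraint in Linear Temporal Logic (LTL) with a satisficing goal, which asks that a discounted sum (DS) of rewards reach a threshold. For fractional discount factors, Bansal, Kavraki, Vardi, and Wells reduce synthesis from such specifications to parity games. Their reduction is sound but incomplete, and it covers one goal and factors of the form $1+2^{-k}$. We give a reduction that is sound and complete for every rational discount factor $d>1$. It also allows any number of satisficing goals to be nested under temporal operators, provided that all are lower bounds on the same reward and none is negated. Hence, on finite turn-based games, synthesis from these specifications is decidable, the winner has a finite-memory strategy, and the supremum of the achievable values of a threshold is computable. For nested goals, our bound on the size of the parity game is non-elementary.

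## 1 Introduction

In reactive synthesis, a controller is built automatically from a specification that it must meet against every behavior of its environment (Church 1957). The interaction is usually modeled as a turn-based game on a finite graph, and the specification is written in LTL (Pnueli and Rosner 1989).

Planning tasks also involve rewards, commonly aggregated by a discounted sum $\sum_i w_i/d^i$. A factor $d$ just above 1 gives a long planning horizon, so fractional factors matter most in practice. Even then, a bound on the sum of the whole execution mainly constrains its beginning: a robot that has collected enough reward may stay idle forever. Lasting requirements put the bound under temporal operators, as in

$$\mathsf{GF}\,\mathit{recharge}\ \wedge\ \mathsf G\big(\neg\mathit{request}\vee\mathsf F(\mathit{serve}\wedge DS\ge 5)\big),$$

where $DS$ is the discounted sum from the current step on. This work studies synthesis from such formulas.

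Earlier work on temporal goals with discounted sums follows two lines. The first is *optimization*. Chatterjee et al. (2017) reduce discounted-sum parity games to parity games and discounted-sum games, and observe that optimal strategies need not exist. Their games have one sum, measured from the start of the play.

The second is *satisficing*, based on comparator automata (Bansal, Chaudhuri, and Vardi 2018). For integer $d$, a finite automaton recognizes $DS\ge v$, which yields exact synthesis (Bansal, Chatterjee, and Vardi 2021). Bertrand et al. (2026a) extend these automata to several thresholds, again for integer $d$. For fractional $d$, the condition is in general not $\omega$-regular. Bansal, Kavraki, Vardi, and Wells (2022, Theorem 4) therefore approximate it, for $d=1+2^{-k}$ and a precision $\varepsilon$. If the system wins their parity game, it meets the specification. If it loses, the specification is refuted only up to an additive error $d\varepsilon$ in the threshold.

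Our main result, Theorem 4, removes this error, covers every rational $d>1$, and allows un-negated goals $DS\ge v$ and $DS>v$ on one reward function anywhere in the formula. We construct a finite parity game that the system wins *if and only if* the specification is realizable. To our knowledge, decidability for nested goals with fractional discount factors was not known. We also show that the optimal value of a threshold is rational or infinite, and computable (Theorem 5).

Our comparator rounds the reward that is still owed, as in Boker and Henzinger (2014) and Bansal et al. (2022). We arrange that rounding starts only when the owed amount can never again repeat a value. This uses the denominator argument of Boker, Henzinger, and Otop (2015), which Bertrand et al. (2026b) have applied to Markov chains and to finite-memory strategies for exact targets. The new step is Theorem 2: small changes to such amounts do not change the winner, even when infinitely many goals are checked along a play.

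Assertions about accumulated rewards were studied as atoms of temporal logic by Boker et al. (2014). Filiot, Löding, and Winter (2020) solve games that bound the discounted sums of designated prefixes, all measured from time zero. Almagor, Boker, and Kupferman (2014) discount the temporal operators themselves.

The precision that our proof guarantees to be sufficient is non-elementary. A single top-level goal needs no comparator and can be handled exactly in doubly exponential time (Theorem 3).

## 2 Preliminaries

### 2.1 Automata and Formal Specifications

A language is *$\omega$-regular* if a nondeterministic Büchi automaton accepts it. Every such automaton can be converted to a deterministic parity automaton (DPA). A DPA accepts when the largest priority seen infinitely often is even.

We write LTL formulas in negation normal form, using $\wedge,\vee,\mathsf X,\mathsf U,\mathsf F,\mathsf G$. If each atom is interpreted as an $\omega$-regular property of the current suffix, then the formula defines an $\omega$-regular language, and an automaton for it can be computed. See Grädel, Thomas, and Wilke (2002) for these facts.

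### 2.2 Two-Player Graph Games

**Games.** A game is played on a directed graph with an initial state and no dead ends. Each state belongs to the system or to the environment, and its owner chooses the next edge. A player *wins* a set of plays if some strategy of that player keeps all resulting plays in the set. Finite parity games can be solved effectively and have memoryless winning strategies (Emerson and Jutla 1991). For every Borel set of plays, either the system wins it or the environment wins its complement (Martin 1975).

**Quantitative games.** A quantitative game $G$ is a finite game with propositions labeling its states, integer costs on its edges, and a discount factor $d=a/b>1$, written in lowest terms. The system prefers high costs, so costs act as rewards. Let the integer $\mu\ge1$ bound their absolute values, and put

$$\Sigma=\{-\mu,\dots,\mu\},\qquad B=\frac{\mu d}{d-1},\qquad A_w(y)=d(y-w).$$

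For a play with costs $w_0w_1\dots$, let $x_t=\sum_{i\ge0}w_{t+i}/d^i\in[-B,B]$. Write $A_{t,u}=A_{w_{u-1}}\circ\dots\circ A_{w_t}$ for $t\le u$. Then

$$x_u-A_{t,u}(y)=d^{\,u-t}(x_t-y).\tag{1}$$

We call $A_{t,u}(y)$ the *gap* at time $u$ of a threshold $y$ imposed at time $t$. It is the amount that the rest of the play must supply. For every $w\in\Sigma$, we have $A_w(y)>y$ if $y>B$, and $A_w(y)<y$ if $y<-B$.

## 3 Problem Formulation and Overview

The logic LTL[DS] extends LTL in negation normal form with *satisficing atoms* $DS\rhd v$, where $\rhd\in\{\ge,>\}$ and $v\in\mathbb Q$. Such an atom holds at time $t$ if $x_t\rhd v$. Satisficing atoms may not be negated. Formulas are therefore *monotone*: making these atoms true at more positions preserves satisfaction.

**Problem (Reactive Synthesis from Nested Satisficing and Temporal Goals).** Given a quantitative game $G$ and an LTL[DS] formula $\varphi$, decide whether the system wins $\varphi$, and compute a strategy for the winner.

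Bansal et al. (2022) consider the case $\varphi=\psi\wedge(DS\ge v)$ with $\psi$ in LTL.

**Algorithm Overview.** We replace each satisficing atom by a comparator that stores gaps as multiples of $1/M$, and solve the resulting parity game. Section 4 constructs the comparator and analyzes its error. Section 5 shows that, for suitable $M$, the error does not affect the winner.

## 4 Comparator Construction

### 4.1 Comparator with Rounded Gaps

Let $M$ be a positive integer. For $y<-B$, put $[y]_M=\top$. For $y\ge -B$, let $[y]_M$ be the least multiple of $1/M$ in $[y,B]$, or $\bot$ if there is none.

**Definition 1.** The *$M$-comparator* for $DS\rhd v$ is the following deterministic automaton over $\Sigma$. Its states are the multiples of $1/M$ in $[-B,B]$ and two sinks $\top,\bot$. It starts in $[v]_M$, and on input $w$ it moves from a non-sink state $h$ to $[A_w(h)]_M$. For $\ge$, it accepts if it never reaches $\bot$. For $>$, it accepts if it reaches $\top$.

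**Theorem 1.** *The $M$-comparator has at most $2BM+3$ states. Every sequence that it accepts satisfies $x_0\rhd v$.*

*Proof.* The count of states is immediate. Rounding is upward and each $A_w$ is increasing, so the value computed at time $n$, before or after rounding, is at least $A_{0,n}(v)$. If the run enters $\top$ at time $n$, then $A_{0,n}(v)<-B\le x_n$, and (1) gives $x_0>v$. If it never enters a sink, then $A_{0,n}(v)\le B$ for all $n$, and (1) gives $x_0\ge v$. ∎

### 4.2 Effect of Rounding on the Winner

Let $D$ be a common denominator of the thresholds, and define

$$Z_D=\tfrac1D\mathbb Z\cap[-B,B],\qquad C_D=\left(\tfrac1{bD}\mathbb Z\setminus\tfrac1D\mathbb Z\right)\cap[-B,B].$$

The *exact phase* of a threshold $v\in\frac1D\mathbb Z$ imposed at time $t$ ends at the first $u\ge t$ with $A_{t,u}(v)\notin Z_D$. We call $g=A_{t,u}(v)$ its *exit gap*. Either $|g|>B$, or $g\in C_D$ and $u>t$. If the exact phase never ends, then $x_t=v$ by (1).

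A real number $c$ is *wandering* if, for every sequence over $\Sigma$, the numbers $c,A_{0,1}(c),A_{0,2}(c),\dots$ are pairwise distinct.

**Lemma 1.** *Every $c\in C_D$ is wandering, and $|A_{0,i}(c)-A_{0,j}(c)|\ge 1/(Db^{n+1})$ for $0\le i<j\le n$.*

*Proof.* Some prime $q$ dividing $b$ divides the reduced denominator of $Dc$. We have $DA_w(y)=\frac ab(Dy-Dw)$ and $q\nmid a$. Thus the exponent of $q$ in the denominator of $DA_{0,i}(c)$ strictly increases with $i$, and the numbers are distinct. Those with index at most $n$ are multiples of $1/(Db^{n+1})$. ∎

We now isolate the comparisons with wandering numbers.

**Definition 2.** Let $C\subset\mathbb R$ be finite. An *annotation* of a play is a sequence $\kappa_0\kappa_1\dots$ over $C\cup\{-\infty\}$. For $\theta\in\mathbb R$, it is *$\theta$-valid* if $x_{t+1}\ge\kappa_t+\theta$ for all $t$. For a set $L$ of annotated plays, $L_\theta$ is the set of plays that belong to $L$ under some $\theta$-valid annotation.

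Suppose $C\supseteq C_D$. An annotated play *certifies* $DS\rhd v$ at time $t$ if one of the following holds:

- the exact phase never ends, and $\rhd$ is $\ge$;
- its exit gap is less than $-B$;
- it ends at time $u$ with an exit gap $g\in C_D$, and $g\le\kappa_{u-1}$.

Since $Z_D$ is finite, this is an $\omega$-regular property of the annotated suffix from time $t$.

**Lemma 2.** *(a) If $\theta\le0$, the pointwise largest $\theta$-valid annotation certifies every true satisficing atom.*

*(b) Let $\theta>0$, and let $M>d/((d-1)\theta)$ be a multiple of $D$. If a $\theta$-valid annotation certifies an atom at time $t$, then the atom's $M$-comparator accepts $w_tw_{t+1}\dots$.*

*Proof.* (a) Suppose $x_t\rhd v$. If the exact phase never ends, then $x_t=v$, so $\rhd$ is $\ge$. Otherwise $g\le x_u\le B$ by (1). Hence $g<-B$ or $g\in C_D$. In the latter case $g+\theta\le x_u$, so $g\le\kappa_{u-1}$.

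(b) The comparator does not round elements of $Z_D$. This settles the first two cases of certification.

In the third case, let $y_n$ be the value computed at time $n\ge u$ before rounding. Put $s_n=x_n-y_n$ and $\beta=d/((d-1)M)$. Then $y_u=g$, so $s_u\ge\theta>\beta>1/M$. Whenever $s_n>\beta$ and $y_n\ge-B$, the rounded value is below $x_n\le B$. The run therefore avoids $\bot$ at this step, and

$$s_{n+1}-\beta\ \ge\ d(s_n-1/M)-\beta\ =\ d(s_n-\beta).$$

Since $y_n\ge -B$ implies $s_n\le 2B$, eventually $y_n<-B$, and the run enters $\top$. ∎

**Theorem 2.** *Let $G$ be a quantitative game, $C$ a finite set of wandering reals, and $L$ an $\omega$-regular set of annotated plays. There is $\varepsilon>0$ such that, if the system wins $L_{-\varepsilon}$, then it wins $L_\varepsilon$. For $C=C_D$, such an $\varepsilon$ is computable.*

The theorem also holds when the system may *flag* each move immediately after it is made, and $L$ may depend on the flags. We use this variant only in Section 5.3. The Appendix gives the complete proof, including flags.

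*Proof Sketch.* We express the objective as a parity game with finitely many real registers that hold gaps. Its winning sets are downward closed. If a small shift of $C$ mattered, a register value near $C$ would separate winning from losing, and its gaps would keep doing so along an infinite path.

All registers undergo the same expanding map, so values that survive for long lie close together. Since the number of registers is bounded, we can find a long window in which all other values are recent, and hence come from a finite set. The separating value must then nearly repeat, which is impossible close to a wandering number. ∎

## 5 Reactive Synthesis from Satisficing and Temporal Goals

### 5.1 A Single Satisficing Goal

We first record a direct algorithm for one top-level goal. It follows the reduction of Chatterjee et al. (2017), with a routine extra step for a threshold equal to the value of the game.

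**Theorem 3.** *Let $\psi$ be an LTL formula, and let $G'$ be the product of $G$ with a DPA for $\psi$. Synthesis from $\psi\wedge(DS\rhd v)$ reduces to solving one discounted-sum game and two parity games on subgraphs of $G'$. It takes doubly exponential time, even with $d$, $v$, and the costs in binary.*

*Proof.* Compute the system's winning region for the parity condition of $G'$. The environment cannot leave this region, and the system loses outside it. We may thus assume that it contains the initial state, and restrict $G'$ to it.

The values $\mathit{val}(s)\in[-B,B]$ of the discounted-sum game on this subgraph satisfy the equations of Shapley (1953). These say that an edge $(s,s')$ of cost $w$ has $A_w(\mathit{val}(s))\ge \mathit{val}(s')$ if the system owns $s$, and the reverse inequality otherwise. Moreover, every state has a *tight* edge, for which equality holds.

Suppose that the play is at $s$ with gap $g$.

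- If $g<\mathit{val}(s)$, the system takes tight edges. The difference grows by a factor of at least $d$ per step, so after boundedly many steps the gap is below $-B$. The system then follows its parity strategy and wins.
- If $g>\mathit{val}(s)$, or if $g=\mathit{val}(s)$ and $\rhd$ is $>$, the environment wins by taking tight edges.

It remains to treat $\ge$ when $v$ is the value of the initial state. Along tight edges the gap equals the value. By the two cases above, the first player to take a non-tight edge loses. A play of tight edges has sum exactly $v$. Hence the system wins if and only if it wins the parity game on the tight edges.

The DPA has doubly exponentially many states and exponentially many priorities. The values can be computed in time polynomial in the size of the game and in $d/(d-1)$ (Hansen, Miltersen, and Zwick 2013). This gives the time bound. ∎

### 5.2 Nested Satisficing and Temporal Goals

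Let $\varphi_M$ be $\varphi$ with each satisficing atom interpreted as acceptance of the current suffix by its $M$-comparator. This condition is $\omega$-regular. Let $\mathsf{GA}_M$ be the finite parity game obtained as the product of $G$ with a DPA for $\varphi_M$.

**Theorem 4.** *Let $G$ be a quantitative game with rational discount factor $d>1$. Let $\varphi$ be an LTL[DS] formula, and let $D$ be a common denominator of its thresholds. One can compute $M_0$ such that, for every multiple $M\ge M_0$ of $D$:*

- *If the system wins $\mathsf{GA}_M$, then it has a finite-memory strategy in $G$ under which every play satisfies $\varphi$.*
- *If the environment wins $\mathsf{GA}_M$, then it has a finite-memory strategy in $G$ under which every play violates $\varphi$.*

*In both cases the strategy can be computed.*

*Proof.* By Theorem 1 and monotonicity, $\varphi_M$ implies $\varphi$. A memoryless winning strategy in $\mathsf{GA}_M$ gives a finite-memory strategy in $G$. This proves the first item, for every $M$.

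Take $C=C_D$. Let $L$ be the set of annotated plays that satisfy $\varphi$ when each satisficing atom is read as "certified". This set is $\omega$-regular. Compute $\varepsilon$ from Theorem 2, and choose $M_0>d/((d-1)\varepsilon)$.

Suppose that the system wins $\varphi$. By Lemma 2(a) and monotonicity, it wins $L_{-\varepsilon}$. By Theorem 2, it wins $L_\varepsilon$. By Lemma 2(b) and monotonicity, it wins $\varphi_M$. Thus, for every multiple $M\ge M_0$ of $D$,

$$\text{the system wins }\varphi\iff\text{the system wins }\varphi_M.\tag{2}$$

Now suppose that the environment wins $\mathsf{GA}_M$. By (2), the system does not win $\varphi$. Each $x_t$ is a continuous function of the play, so $\varphi$ defines a Borel set. Hence the environment wins $\neg\varphi$.

Form the *dual instance* by exchanging the players, negating all costs, and pushing the negation in $\neg\varphi$ to the atoms. With the negated costs, $\neg(DS\ge v)$ becomes $DS>-v$, and $\neg(DS>v)$ becomes $DS\ge-v$. The dual formula is therefore in LTL[DS]. Applying (2) and the first item to the dual instance gives the environment's strategy. ∎

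An algorithm need not compute $M_0$. It can solve the games for the instance and its dual with $M=D,2D,4D,\dots$, and stop when the system player of either one wins. The first item makes the answer correct, and (2) with determinacy guarantees termination.

### 5.3 Optimal Thresholds

Let $\varphi(v)$ be an LTL[DS] formula in which some atoms, called *parametric*, share a variable threshold $v$. The rationals $v$ for which the system wins $\varphi(v)$ form a downward-closed set. Let $v^*$ be its supremum.

**Theorem 5.** *The value $v^*$ belongs to $\mathbb Q\cup\{\pm\infty\}$ and is computable. If it is finite, it is decidable whether it is attained.*

*Proof.* Atoms with thresholds outside $[-B,B]$ are constant, so Theorem 4 detects $v^*=\pm\infty$. Assume that $v^*$ is finite.

*Rationality.* Irrational numbers are wandering, since a nonempty composition of maps $A_w$ preserves irrationality and its only fixed point is rational. Suppose that $v^*$ is irrational. Take $D$ for the non-parametric atoms, and let $C=C_D\cup\{A_w(v^*):w\in\Sigma\}$. Call a parametric atom certified at $t$ if $\kappa_t\ge A_{w_t}(v^*)$. Define $L$ as in Theorem 4, and take $\varepsilon$ from Theorem 2.

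The system wins $\varphi(v)$ for some $v>v^*-\varepsilon/d$. By (1) and Lemma 2(a), it wins $L_{-\varepsilon}$, and hence $L_\varepsilon$. Under an $\varepsilon$-valid annotation, a certified parametric atom has $x_t\ge v^*+\varepsilon/d$. The other certified atoms are true by Lemma 2(b) and Theorem 1. So the system wins for some threshold above $v^*$, a contradiction.

*Computability.* It suffices to decide $v^*>v_0$ for rational $v_0$. The same test on the dual instance decides $v^*<v_0$. Enumerating the rationals then finds $v^*$, and Theorem 4 decides whether it is attained.

We adapt the alternating-color technique of Kupferman, Piterman, and Vardi (2009). Choose $D$ to be a denominator of $v_0$ as well, and let the system flag moves. Obtain $\varphi'$ by requiring infinitely many flags and replacing each parametric atom with

$$(DS>v_0)\ \wedge\ \text{“the exact phase of }v_0\text{ ends, and contains at most one flagged move”}.$$

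The added conditions are $\omega$-regular, and Theorem 2 allows flags. The proof of (2) therefore applies to $\varphi'$, so we can decide whether the system wins $\varphi'$. We claim that it does if and only if $v^*>v_0$.

Suppose that it wins $\varphi(v)$ with $v>v_0$. Choose $N\ge1$ with $d^N(v-v_0)>2B$. Whenever $x_t\ge v$, the exact phase of $v_0$ ends within $N$ steps by (1). Flagging every $N$-th move therefore wins $\varphi'$.

Conversely, suppose that it wins $\varphi'$. By (2), it wins $\varphi'_M$ with finite memory for some $M=DM'$ with $M'$ coprime to $b$. Under this strategy, for some $N$, every $N$ consecutive moves include a flag. Otherwise the environment could repeat a cycle without flags.

Consider a replaced atom that holds at time $t$ in $\varphi'_M$. Its exact phase ends at some $u\le t+2N$ with an exit gap $g\le B$. If $g<-B$, then $x_u\ge-B>g$. If $g\in C_D$, then $g$ is not a multiple of $1/M$, and Theorem 1, applied from time $u$, gives $x_u>[g]_M>g$. There are finitely many possible exit gaps, so in both cases $x_u-g\ge\alpha$ for a fixed $\alpha>0$. By (1), $x_t\ge v_0+\alpha d^{-2N}$. The strategy thus wins $\varphi(v)$ for some $v>v_0$. ∎

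## 6 Case Studies

Three small examples, worked by hand with $d=3/2$, illustrate the scope of the results.

**A tie.** Take one state with a loop of cost 0 and the goal $DS\ge0$. The co-safety comparator of Bansal et al. (2022) stays in its non-accepting initial state, whatever the precision. The comparator of Definition 1 accepts with $M=1$.

**A recharging robot.** The system moves freely between two states, *work* and *recharge*. A step from *work* earns 1, and a step from *recharge* earns 0. Consider $\mathsf{GF}\,\mathit{recharge}\wedge\mathsf G(DS\ge v)$. At a recharge that is followed by a later one, $x_t<2$. Recharging once every $n$ steps keeps every $x_t$ at least $3-1/(1-(2/3)^n)$. Hence $v^*=2$, and it is not attained.

**Negated goals.** Start the same game in *recharge*, and require $(DS\ge\frac13)\wedge\neg(DS>\frac13)$. This means $x_1=\frac12$. From time 1 on, working exactly when the gap is at least 1 keeps the gap in $[0,3]$, so the system wins. Since $\frac12$ is wandering, no winning play is ultimately periodic, and no finite-memory strategy wins.

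Theorem 4 therefore fails if satisficing atoms may be negated. Such formulas also express the target discounted-sum problem, whose decidability is open and for which this need for infinite memory is known (Boker, Henzinger, and Otop 2015; Bertrand et al. 2026b).

## 7 Conclusion

With fractional discount factors, finite comparators cannot in general classify every play correctly. We have shown that they still determine the winner of a finite game, even when lower bounds on one discounted reward are nested arbitrarily in LTL. This gives exact synthesis, finite-memory strategies, and computable optimal thresholds for all rational discount factors. We leave open whether nested goals admit an algorithm of elementary complexity.

## Appendix: Complete Proof of Theorem 2

Fix $G$, $C$, and $L$. If $C$ is empty, $L_\theta$ does not depend on $\theta$, so assume $C\ne\emptyset$.

For each $H$, let $\Delta(H)>0$ be a lower bound on $|A_{0,i}(c)-A_{0,j}(c)|$ over all $c\in C$, all cost sequences, and $0\le i<j\le H$. Such a bound exists because $C$ and $\Sigma$ are finite and the elements of $C$ are wandering. For $C=C_D$, Lemma 1 gives it explicitly.

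Put $K=B+1$ and $\operatorname{tr}(y)=\max(-K,\min(K,y))$. Truncation commutes with min and max. Since $A_w(K)>K$ and $A_w(-K)<-K$, we also have $\operatorname{tr}\circ A_w\circ\operatorname{tr}=\operatorname{tr}\circ A_w$.

### A.1 Sets of Register Values

A *program* $P$ on $k$ registers consists of a cost $w\in\Sigma$ and $k$ expressions. Each expression is built with min and max from $k$ variables, elements of $C$, and $\pm\infty$.

For $\theta\in\mathbb R$, the program defines a map $P_\theta:\mathbb R^k\to[-K,K]^k$. To compute $P_\theta(r)$, substitute $A_w(r_i)$ for the $i$-th variable and $c+\theta$ for each $c\in C$. Then evaluate the expressions and truncate the results. This map is monotone in $r$ and in $\theta$.

A finite family $\mathcal W$ of downward-closed subsets of $\mathbb R^k$ is *$\theta$-closed* if every member is obtained, by finitely many unions and intersections, from sets $P_\theta^{-1}(W')$ with $P$ a program and $W'\in\mathcal W$.

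Let $r^{z,\eta}$ be the vector $r$ with $\eta$ added to every entry equal to $z$. We call $z$ a *pivot* of $(W,r)$ if $r^{z,-\eta}\in W$ and $r^{z,\eta}\notin W$ for all $\eta>0$. A pivot is necessarily an entry of $r$.

**Lemma 3.** *Let $\mathcal W$ be $\theta$-closed, let $W\in\mathcal W$, and let $z$ be a pivot of $(W,r)$. There are $W'\in\mathcal W$ and a program $P$, of cost $w$, such that $A_w(z)$ is a pivot of $(W',P_\theta(r))$.*

*Proof.* For each $\eta>0$, one of the finitely many sets $P_\theta^{-1}(W')$ from which $W$ is built contains $r^{z,-\eta}$ but not $r^{z,\eta}$. Fix one that does so for arbitrarily small $\eta$. Put $r'=P_\theta(r)$ and $z'=A_w(z)$. For small $\eta$,

$$(r')^{z',-d\eta}\le P_\theta(r^{z,-\eta}),\qquad P_\theta(r^{z,\eta})\le(r')^{z',d\eta}.$$

Indeed, view the constants and $\pm K$ as further inputs to the expressions. Shifting all inputs equal to $z'$ by a small $\pm d\eta$ preserves their order, and so produces $(r')^{z',\pm d\eta}$. In $P_\theta(r^{z,\pm\eta})$, only the variables among those inputs are shifted.

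Downward closure now gives $(r')^{z',-d\eta}\in W'$ and $(r')^{z',d\eta}\notin W'$ for arbitrarily small $\eta>0$, and hence for all $\eta>0$. ∎

**Lemma 4.** *For all $n,k\ge1$ there is $\delta>0$ with the following property. Let $|\theta|\le\delta$, and let $\mathcal W$ be a $\theta$-closed family of at most $n$ subsets of $\mathbb R^k$. Then, for every $W\in\mathcal W$:*

*(a) no pair $(W,r)$ has a pivot at distance at most $\delta$ from $C$;*

*(b) $P_{-\delta}^{-1}(W)=P_\delta^{-1}(W)$ for every program $P$.*

*Proof.* Set $T_{k+1}=1$. For $j=k,\dots,1$, define

$$H_j=T_{j+1}+n\left(1+(|C|+2)\,|\Sigma|^{T_{j+1}}\right)^k,$$

and choose an integer $T_j\ge H_j+T_{j+1}$ with $2Kd^{H_j-T_j}<\Delta(H_j)/4$. Choose $\delta>0$ so that $d^{H_j}\delta<\Delta(H_j)/4$ for all $j$, and so that the intervals $[c-\delta,c+\delta]$, $c\in C$, are disjoint.

(a) Suppose that $z_0$ is a pivot of $(W_0,r_0)$ within $\delta$ of $C$. Iterating Lemma 3 gives sets $W_t\in\mathcal W$, vectors $r_t$, costs $w_t$, and pivots $z_t=A_{0,t}(z_0)$ of $(W_t,r_t)$.

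Let $Y_t$ be the set of entries of $r_t$. Then $|Y_t|\le k$ and $Y_{t+1}\subseteq[-K,K]$. Each element of $Y_{t+1}$ lies in $A_{w_t}(Y_t)$ or is a *constant*, meaning an element of $(C+\theta)\cup\{\pm K\}$.

Say that $y\in Y_t$ *lasts $m$ steps* if $A_{t,u}(y)\in Y_u$ for all $u$ with $t\le u\le t+m$. The pivot $z_t$ lasts forever. The values $\pm K$ do not last one step.

**Choice of a window.** Call a time $t$ *$j$-good* if at least $j$ elements of $Y_t$ last $T_j$ steps, and one of them is within $\delta$ of $C$. Time 0 is 1-good, and no time is $(k+1)$-good. Take the largest $j$ for which some time $t$ is $j$-good.

Let $S$ be the set of all elements of $Y_t$ that last $T_j$ steps. Fix $y\in S$ and $c\in C$ with $|y-c|\le\delta$. For $t\le u\le t+H_j$, put $S_u=A_{t,u}(S)\subseteq Y_u$. This set contains $z_u$, has at least $j$ elements, and all of its elements last $T_{j+1}$ steps. The *window* is the set of times $u$ with $t+T_{j+1}\le u\le t+H_j$.

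**All other entries are recent.** Let $u$ be in the window, and let $y'\in Y_u\setminus S_u$. We claim that $y'$ is the image of a constant under fewer than $T_{j+1}$ maps $A_w$.

Let $s\in[t,u]$ be least such that $y'=A_{s,u}(y'')$ for some $y''\in Y_s$ that lasts $u-s$ steps. Then $y''\notin S_s$. If $s>t$, minimality shows that $y''$ is a constant.

Suppose $u-s\ge T_{j+1}$. Then $S_s\cup\{y''\}$ has at least $j+1$ elements, all lasting $T_{j+1}$ steps. One of them is within $\delta$ of $C$: it is $y$ if $s=t$, and otherwise it is $y''$, which cannot be $\pm K$. So $s$ is $(j+1)$-good, contrary to the choice of $j$. Hence $u-s<T_{j+1}$. This forces $s>t$ and proves the claim.

**A repetition.** The *signature* of a time $u$ is the pair consisting of $W_u$ and the vector $r_u$ with every entry in $S_u$ replaced by $*$. By the claim, the remaining entries take at most $(|C|+2)|\Sigma|^{T_{j+1}}$ values over the window. By the choice of $H_j$, two distinct times $u,u'$ in the window have the same signature.

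The images of $S$ at time $t+T_j$ lie in $[-K,K]$. Thus $S_u$ has diameter at most $2Kd^{H_j-T_j}$. Also $|A_{t,u}(y)-A_{t,u}(c)|\le d^{H_j}\delta$. Every element of $S_u$ is therefore at distance less than $\Delta(H_j)/2$ from $A_{t,u}(c)$, and the same holds for $u'$.

Since $|A_{t,u}(c)-A_{t,u'}(c)|\ge\Delta(H_j)$, we can name the two times so that $\max S_u<\min S_{u'}$. The vectors $r_u$ and $r_{u'}$ agree outside the starred coordinates, and the pivots occur only in starred coordinates. For small $\eta>0$, it follows that

$$r_u^{\,z_u,\eta}\ \le\ r_{u'}^{\,z_{u'},-\eta}.$$

The right side belongs to $W_{u'}=W_u$ and the left side does not. This contradicts downward closure.

(b) Call two numbers *equivalent* if they are equal or lie in the same interval $[c-\delta,c+\delta]$ with $c\in C$. The classes are convex, so min and max respect this equivalence. Hence the vectors $P_{-\delta}(r)\le P_\delta(r)$ are equivalent in each coordinate.

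If the larger vector is in $W$, so is the smaller. Suppose that only the smaller is. Raising one coordinate at a time, we find a vector $r'$ and an index $i$ such that membership in $W$ changes as the $i$-th entry of $r'$ moves within one interval $[c-\delta,c+\delta]$. Let $z$ be the supremum of the values of that entry for which the vector is in $W$. Then $|z-c|\le\delta$, and by downward closure $z$ is a pivot of $(W,r'[i:=z])$. This contradicts (a). ∎

### A.2 The Register Game

Let $\mathcal N$ be a Büchi automaton for $L$, with states $Q$ and initial state $q_0$. Its letters are pairs $(e,\kappa)$, where $e$ is a move of $G$ together with its flag.

We summarize runs by transition profiles, following Büchi (1962). A *segment* over a block of consecutive moves is a path of $\mathcal N$ that reads the block with some annotation. Its *type* is $(p,f,q)\in I=Q\times\{0,1\}\times Q$, where $p$ and $q$ are its endpoints, and $f=1$ if and only if one of its transitions enters an accepting state. The empty block has the types $(p,0,p)$.

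Let $\mathcal D$ be a DPA over $2^I$ that accepts $m_0m_1\dots$ if and only if there are triples $(q_i,f_i,q_{i+1})\in m_i$, starting from $q_0$, with $f_i=1$ infinitely often. Let its priorities lie in $\{2,\dots,h\}$.

A position of the game $\mathcal R_\theta$ consists of a state of $G$, a state of $\mathcal D$, and $k=2|I|$ real registers $\mathit{old}_i,\mathit{new}_i$ for $i\in I$. Let $\iota$ be the vector with $-K$ at the types $(p,0,p)$ and $K$ elsewhere. The game starts in the initial states with $\mathit{old}=\mathit{new}=\iota$. A round has three steps.

1. The owner of the state of $G$ chooses a move, and the system chooses its flag. Let $e$ be the result and $w$ its cost.

2. The registers are updated simultaneously by
$$\mathit{old}_i:=\operatorname{tr}A_w(\mathit{old}_i),\qquad \mathit{new}_{(p,f,q)}:=\operatorname{tr}\,\min\,\max\big(A_w(\mathit{new}_{(p,f',q')}),\ \kappa+\theta\big).$$
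The minimum ranges over all $f'$ and all transitions $(q',(e,\kappa),q)$ of $\mathcal N$ such that $f=1$ exactly when $f'=1$ or $q$ is accepting.

3. The system either waits, which gives the round priority 1, or *commits* a set $m\subseteq I$. A commit requires the register vector to lie in
$$\Gamma_m=\{r:\mathit{old}_i\le-B\text{ for all }i\in m\}.$$
Then $\mathcal D$ reads $m$, the round receives the priority of the state reached, and we set $\mathit{old}:=\mathit{new}$ and $\mathit{new}:=\iota$.

We use $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The system wins if the largest priority that occurs infinitely often is even.

**Lemma 5.** *(a) If the system wins $\mathcal R_\theta$, then it wins $L_\theta$. (b) If it wins $L_{\theta'}$ for some $\theta'>\theta$, then it wins $\mathcal R_\theta$.*

*Proof.* The commits cut the play into blocks, preceded by one empty block. The registers $\mathit{new}$ describe the current block, and the registers $\mathit{old}$ describe the previous one. By induction and the identities for $\operatorname{tr}$, a register of type $i$ holds at time $u$ the value

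$$\operatorname{tr}\ \min_{\text{segments of type }i}\ \ \max_{t\text{ in the block}}\ A_{t+1,u}(\kappa_t+\theta).\tag{3}$$

(a) A winning strategy in $\mathcal R_\theta$ induces a strategy in $G$. Each resulting play has infinitely many commits, and $\mathcal D$ accepts the committed sets. If a type is committed at time $u$, then by (3) some segment of that type satisfies $A_{t+1,u}(\kappa_t+\theta)\le-B\le x_u$ at all its positions. By (1), $\kappa_t+\theta\le x_{t+1}$ at those positions. Concatenating such segments along the triples that witness acceptance by $\mathcal D$ gives an accepting run of $\mathcal N$ on a $\theta$-valid annotation.

(b) Choose $N\ge1$ with $d^N(\theta'-\theta)\ge2B$. The system follows its strategy for $L_{\theta'}$, and in every $N$-th round it commits the largest allowed set. A resulting play has an accepting run on a $\theta'$-valid annotation. When the block containing $t$ is committed, the time is some $u\ge t+1+N$. By (1),

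$$A_{t+1,u}(\kappa_t+\theta)\le x_u-d^N(\theta'-\theta)\le-B.$$

By (3), the type of this run on each block is committed. Hence $\mathcal D$ accepts. ∎

### A.3 Proof of Theorem 2

Let $J$ be the finite set of pairs of a state of $G$ and a state of $\mathcal D$. A set of positions has $|J|$ *sections*, each a subset of $\mathbb R^k$. We call it downward closed if all its sections are. Take $\delta$ from Lemma 4 with $n=h|J|+2^{|I|}$. We show that $\mathcal R_{-\delta}$ and $\mathcal R_\delta$ have the same winning region.

**Fixpoints.** Let $\Phi_\theta(X_1,\dots,X_h)$ be the set of positions from which the system can ensure that the next round ends in $X_j$, where $j$ is that round's priority. Put $\Psi_1^\theta=\Phi_\theta$. Define $\Psi_{j+1}^\theta(X_{j+1},\dots,X_h)$ to be the least fixpoint of $X_j\mapsto\Psi_j^\theta(X_j,\dots,X_h)$ if $j$ is odd, and the greatest fixpoint if $j$ is even. The fixpoint characterization of parity games, which holds on infinite graphs, says that the system's winning region is $\Psi_{h+1}^\theta$ (Emerson and Jutla 1991; Walukiewicz 2002).

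The effect of a round on the registers, with or without a commit, is a program. Each section of $\Phi_\theta(X_1,\dots,X_h)$ is therefore built by finitely many unions and intersections from sets $P_\theta^{-1}(W)$, where $W$ is a section of some $X_j$ or a set $\Gamma_m$. The form of this expression does not depend on $\theta$.

In particular, $\Phi_\theta$ preserves downward closure. So does every $\Psi_j^\theta$, since extremal fixpoints are obtained by transfinite iteration from the empty or the full set. Unfolding the fixpoints one at a time also gives

$$Y=\Psi_{j+1}^\theta(X_{j+1},\dots,X_h)\ \Longrightarrow\ Y=\Phi_\theta(Y,\dots,Y,X_{j+1},\dots,X_h).\tag{4}$$

**Stable tuples.** Call a tuple $(X_j,\dots,X_h)$ of downward-closed sets *stable* if, for some $\theta\in\{-\delta,\delta\}$,

$$X_i=\Phi_\theta(X_i,\dots,X_i,X_{i+1},\dots,X_h)\qquad\text{for all }j\le i\le h.\tag{5}$$

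Since $A_{-\mu}(-B)=-B$, each $\Gamma_m$ is its own preimage under the program of cost $-\mu$ whose expressions are the variables themselves. The sections of a stable tuple, together with the sets $\Gamma_m$, thus form a $\theta$-closed family with at most $n$ members. By Lemma 4(b), a stable tuple satisfies (5) for *both* values of $\theta$.

**Induction.** We prove, for $j=1,\dots,h+1$, that $\Psi_j^{-\delta}$ and $\Psi_j^\delta$ agree on stable tuples. For $j=1$, both values equal $X_1$ by (5).

For the step, let $\bar X=(X_{j+1},\dots,X_h)$ be stable, and put $Y^\theta=\Psi_{j+1}^\theta(\bar X)$ for $\theta=\pm\delta$. The tuple $\bar X$ satisfies (5) for both values of $\theta$, so by (4) each $(Y^\theta,\bar X)$ is stable. The induction hypothesis gives

$$\Psi_j^{-\theta}(Y^\theta,\bar X)=\Psi_j^{\theta}(Y^\theta,\bar X)=Y^\theta.$$

Each of $Y^{\delta}$ and $Y^{-\delta}$ is thus a fixpoint of the map that defines the other. Both are least fixpoints or both are greatest, so they are equal.

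The empty tuple is stable, and hence $\Psi_{h+1}^{-\delta}=\Psi_{h+1}^\delta$.

Finally, put $\varepsilon=\delta/2$. If the system wins $L_{-\varepsilon}$, it wins $\mathcal R_{-\delta}$ by Lemma 5(b), and therefore $\mathcal R_\delta$. By Lemma 5(a), it wins $L_\delta\subseteq L_\varepsilon$. For $C=C_D$, all constants in Lemma 4 are computable from $n$, $k$, $G$, and the bound in Lemma 1. ∎
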